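# THE SMALLEST SUBDIFFERENTIAL WITH A SANDWICH THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwich form of the Clarke–Ledyaev mean value inequality holds for the Clarke subdifferential and fails for the approximate subdifferential. We determine when it holds. Consider the subdifferentials of locally Lipschitz functions on Euclidean spaces that are local, closed, and bounded by the Lipschitz constant, and that obey the sum rule and two smooth chain rules. Such a subdifferential satisfies the sandwich theorem in all dimensions if and only if it contains Vichery's homological subdifferential with rational coefficients. It then also satisfies the squeeze theorem for arbitrary chains of functions. We describe the smallest one by a formula involving only secants. The proof of minimality rests on the nilpotence theorem of stable homotopy theory.

**Key words.** sandwich theorem, squeeze theorem, mean value inequality, minimal subdifferential, homological subdifferential, nilpotence theorem

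**AMS subject classifications.** 49J52, 90C46, 58E05, 55P42

## 1. Introduction

This paper brings together two kinds of statement in nonsmooth analysis: separation theorems and minimality theorems. The model for the first kind is the mean value inequality of Clarke and Ledyaev [4], in the form given to it by Lewis and Ralph [15]. Suppose $f$ and $g$ are closed proper convex functions with domains in a compact convex set $C\subset\mathbf R^n$, and a locally Lipschitz function $h$ satisfies $f\ge h\ge -g$. Then
$$
f^*(y)+g^*(-y)\le 0\quad\text{for some } c\in C \text{ and } y\in\partial h(c),
$$
where $\partial$ is the Clarke subdifferential. In other words, some subgradient of $h$ is the slope of an affine function lying between $f$ and $-g$. The model for the second kind is Ioffe's theorem [10]. Roughly, it says that the approximate subdifferential $\partial_a$ is the smallest closed subdifferential that has a sum rule and detects minima (see also [11]).

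Lewis and Lucchetti [14] derived a family of sandwich and squeeze theorems from the first result. They explained their choice of $\partial$ by an example in which the conclusion fails for $\partial_a$. This leaves open how much of the Clarke subdifferential the theory needs. Since the sandwich theorem asserts only that *some* subgradient lies in a given set, it is not even clear that a smallest adequate subdifferential exists.

We show that one exists, and we identify it. Let $D$ be a subdifferential, defined for locally Lipschitz functions on all the spaces $\mathbf R^n$ and obeying the standard rules in Definition 2.1. Our main result (Theorem 4.3) is
$$
\text{the sandwich theorem holds for $D$ in all dimensions}\iff \partial_{\mathbf Q}h\subset Dh\ \text{ for all } h.
$$
Here $\partial_{\mathbf Q}$ is the homological subdifferential of Vichery [19], taken with rational coefficients, and it obeys the same rules. The left side mentions neither homology nor a coefficient field, yet it determines both.

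The smallest subdifferential has a concrete description (Theorem 4.4). Consider the pairs $(w,w')$ within distance $r$ of $x$ that satisfy
$$
h(w)-h(w')<\langle y,w-w'\rangle+r\|w-w'\|.
$$
By Clarke's definition, $y\in\partial h(x)$ exactly when, for every $r>0$, the directions of the vectors $w-w'$ cover the unit sphere. We prove that $y\in\partial_{\mathbf Q}h(x)$ exactly when, for every $r>0$, some cycle of such pairs covers the sphere with nonzero degree.

We also prove (Theorem 5.1) that locally Lipschitz functions $h_1\ge\dots\ge h_k$ agreeing at $x$ satisfy
$$
\partial_{\mathbf Q}h_1(x)\cap\dots\cap\partial_{\mathbf Q}h_k(x)\neq\emptyset .
$$
For the Clarke subdifferential this is due to Lewis and Lucchetti [14] when $k=3$, and to Borwein and Fitzpatrick [2] in general. Our sets can be strictly smaller, and they need not be convex.

The homological subdifferential and its calculus come from [19] and rest on the work of Kashiwara and Schapira [13]; see also [12]. Its symplectic meaning is explained in [1], [7], from which we borrow two ideas: testing it on lens-shaped regions, and detecting it with a small bump function on phase space. The averaged path in the proof of Theorem 3.1 is a discrete version of the one in [4]. The deepest input is the nilpotence theorem of Devinatz, Hopkins, and Smith [5], [8]. To our knowledge, the minimality theorem and the sandwich and squeeze theorems for $\partial_{\mathbf Q}$ are new.

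## 2. Notation and preliminary results

We write $B$ for the closed unit ball, $\mathbb S^{n-1}$ for the unit sphere of $\mathbf R^n$, and $U_r(x)$ for an open ball. *Smooth* means $C^\infty$. The class of closed proper convex functions is $\Gamma_0$, the Fenchel conjugate of $f$ is $f^*$, and $I_A$ is the function equal to $0$ on $A$ and $+\infty$ elsewhere. The symbols $H_*$ and $H^*$ denote singular homology and cohomology with rational coefficients. A tilde indicates the reduced theory.

**DEFINITION 2.1.** A *subdifferential* $D$ assigns a set $Dh(x)\subset\mathbf R^n$ to every $n\geq 1$, every locally Lipschitz $h:\mathbf R^n\to\mathbf R$, and every $x\in\mathbf R^n$, subject to the following rules.

- **(S1)** The set $Dh(x)$ depends only on the germ of $h$ at $x$, and lies in $\ell B$ if $h$ is $\ell$-Lipschitz near $x$. The graph of $Dh$ is closed.
- **(S2)** $D(h_1+h_2)(x)\subset Dh_1(x)+Dh_2(x)$.
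- **(S3)** $D(h\circ\Phi)(x)\subset\nabla\Phi(x)^TDh(\Phi(x))$ for every smooth submersion $\Phi:\mathbf R^m\to\mathbf R^n$.
- **(S4)** If $\Psi(x,t)$ is smooth with $\Psi_t>0$, then
$$D\big(\Psi(\cdot,h(\cdot))\big)(x)\subset\nabla_x\Psi(x,h(x))+\Psi_t(x,h(x))\,Dh(x).$$

Both $\partial$ and $\partial_a$ obey these rules [3], [16]. Rule (S4) implies $D(h+\varphi)=Dh+\nabla\varphi$ for smooth $\varphi$. No relation between $Dh$ and $D(-h)$ is assumed. We write $\operatorname{Im}Dh=\bigcup_xDh(x)$.

Composing $h$ with the nearest point projection onto a large ball makes it globally Lipschitz. By (S1), this leaves $Dh$ unchanged in the interior of the ball.

If $\varphi$ is smooth and $\varphi(x)=h(x)$, put
$$
\mathcal C^*(h,\varphi,x)=\varinjlim_{U\ni x}H^*\big(U,\;U\cap\{h<\varphi\}\big),
$$
where $U$ runs over the open neighborhoods of $x$.

**DEFINITION 2.2** (see [19]). The graph of $\partial_{\mathbf Q}h$ is the closure of the set of pairs $(x,\nabla\varphi(x))$ for which $\mathcal C^*(h,\varphi,x)\ne0$.

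When $h-\varphi$ has a local minimum at $x$, we have $\mathcal C^0=\mathbf Q$. Hence $\partial_ah\subset\partial_{\mathbf Q}h$. Also $\partial_{\mathbf Q}h\subset\partial h$, and this inclusion can be strict even in the plane [19, Theorem 3.14 and Example 3.16].

The two propositions in this section are essentially known [19], [7]. We derive them from [13], and use no sheaf theory afterwards.

**PROPOSITION 2.1.** *The operator $\partial_{\mathbf Q}$ is a subdifferential.*

*Proof.* Let $\mathcal F_h$ be the constant sheaf $\mathbf Q$ on $\operatorname{epi}h$, extended by zero. Its microsupport $SS(\mathcal F_h)$ is the closure of the set of covectors $d\psi(z)$ for which $\psi$ is smooth, $\psi(z)=0$, and $(R\Gamma_{\{\psi\ge0\}}\mathcal F_h)_z\neq0$.

The microsupport lies in the polar of the strict tangent cone to $\operatorname{epi}h$ [13, Proposition 5.3.8]. So its nonzero covectors $(\xi,\tau)$ are based on the graph of $h$, and satisfy $\tau>0$ and $\|\xi\|\le\ell\tau$ for any local Lipschitz constant $\ell$. If $d\psi(z)$ has $\tau>0$, then locally $\{\psi\ge0\}=\operatorname{epi}\varphi$ for a smooth $\varphi$. Retracting $\operatorname{epi}h$ vertically onto the graph identifies the cohomology of the stalk above with $\mathcal C^*(h,\varphi,x)$. Thus the nonzero covectors of $SS(\mathcal F_h)$ at $(x,h(x))$ are exactly
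$$
\tau(-y,1),\qquad \tau>0,\quad y\in\partial_{\mathbf Q}h(x).
$$
Rule (S1) follows. So does (S3), because microsupports commute with pullback by submersions [13, Proposition 5.4.5].

For (S2), consider the set $Z=\{(x,t_1,t_2):t_1\ge h_1(x),\ t_2\ge h_2(x)\}$. Its constant sheaf is the tensor product of pullbacks of $\mathcal F_{h_1}$ and $\mathcal F_{h_2}$. Their microsupports contain no pair of opposite nonzero covectors, so the microsupport of the product lies in their sum [13, Proposition 5.4.14]. The map $(x,t_1,t_2)\mapsto(x,t_1+t_2)$ is proper on $Z$ and its nonempty fibers there are segments. The direct image is therefore $\mathcal F_{h_1+h_2}$. By [13, Proposition 5.4.4], every covector in the microsupport of a proper direct image pulls back to a covector in the original microsupport. For $y\in\partial_{\mathbf Q}(h_1+h_2)(x)$ this gives
$$
(-y,1,1)=(-y_1,1,0)+(-y_2,0,1),\qquad y_i\in\partial_{\mathbf Q}h_i(x).
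$$

For (S4), suppose $\varphi(x)=\Psi(x,h(x))$. Near $x$ we can write $\varphi=\Psi(\cdot,\psi(\cdot))$ with $\psi$ smooth and $\psi(x)=h(x)$. Then $\{\Psi(\cdot,h(\cdot))<\varphi\}=\{h<\psi\}$ near $x$, and $\nabla\varphi=\nabla_x\Psi+\Psi_t\nabla\psi$. Now pass to closures. $\square$

**PROPOSITION 2.2.** *Let $G:\mathbf R^N\to\mathbf R$ be locally Lipschitz. Let $\varphi_0\le\varphi_1$ be smooth functions that agree outside a compact set, and put $\varphi_s=(1-s)\varphi_0+s\varphi_1$. Suppose $\nabla\varphi_s(z)\notin\partial_{\mathbf Q}G(z)$ whenever $s\in[0,1]$ and $G(z)=\varphi_s(z)$. Then*
$$
H_*\big(\{G<\varphi_1\},\{G<\varphi_0\}\big)=0 .
$$

*Proof.* Put $X_s=\{G<\varphi_s\}$, extending the family constantly for $s\le0$ and $s\ge1$. Then $X_t=\bigcup_{s<t}X_s$, and each set $\operatorname{cl}(X_t\setminus X_s)$ is compact. Suppose $s\le t$ and
$$z\in\bigcap_{s'>s}\operatorname{cl}(X_{s'}\setminus X_s),\qquad z\notin X_t.$$
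Then $G(z)=\varphi_s(z)=\varphi_t(z)$, so $\varinjlim_{U\ni z}H^*(U,U\cap X_t)=0$. These are the three hypotheses of the noncharacteristic deformation lemma [13, Proposition 2.7.2] for the constant sheaf. Its conclusion is that $H^*(X_1)\to H^*(X_0)$ is an isomorphism. Over a field, this is equivalent to our assertion. $\square$

## 3. Sandwich theorems

We compare two properties of a subdifferential $D$. Both are required in every dimension.

We say $D$ has the *sandwich property* if the following holds. Whenever $C\subset\mathbf R^n$ is compact and convex, $f,g\in\Gamma_0$ have domains in $C$, and $h$ is locally Lipschitz with $f\ge h\ge-g$, there exist $c\in C$ and $y\in Dh(c)$ with $f^*(y)+g^*(-y)\le0$.

We say $D$ has the *saddle property* if, for every linear decomposition $\mathbf R^N=V\oplus W$ and every locally Lipschitz $G$,
$$
\sup_VG<\infty\quad\text{and}\quad\inf_WG>-\infty\qquad\Longrightarrow\qquad 0\in\operatorname{cl}(\operatorname{Im}DG).
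$$
For smooth functions this implication is due to Silva [18] and Schechter [17]. The case $V=\{0\}$ is the usual variational principle.

**EXAMPLE 3.1.** Let $G(x)=|x_1|-|x_2|$, and take the coordinate axes for $V$ and $W$. Every element of $\partial_aG(x)\cup-\partial_a(-G)(x)$ has norm at least $1$. So the approximate subdifferential lacks the saddle property, even after symmetrization.

**PROPOSITION 3.1.** *The sandwich property implies the saddle property. The subdifferential $\partial_{\mathbf Q}$ has the saddle property.*

*Proof.* Choose $M>0$ with $G<M$ on $V$ and $G>-M$ on $W$.

For the first claim, take $C=RB$, $f=M+I_{V\cap C}$, and $g=M+I_{W\cap C}$. We obtain $y\in\operatorname{Im}DG$ whose orthogonal projections onto $V$ and $W$ have norms summing to at most $2M/R$. Since $V+W=\mathbf R^N$, such vectors tend to zero as $R\to\infty$.

For the second claim, suppose $\operatorname{Im}\partial_{\mathbf Q}G$ is bounded away from zero. Let $\pi$ be the projection onto $V$ along $W$. Choose a smooth $\alpha:V\to[0,1]$ with $\alpha(0)=0$ and $\alpha(v)=1$ for $\|v\|\ge1$. Choose a smooth, compactly supported $\beta:\mathbf R^N\to[0,1]$ equal to $1$ on $B$. Put
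$$
\varphi_0(z)=-M+2M\alpha(\pi z/R),\qquad\varphi_1(z)=\varphi_0(z)+2M\beta(z/R).
$$
For large $R$, Proposition 2.2 applies. But there are inclusions of pairs
$$
\big(V\cap RB,\ V\cap R\,\mathbb S^{N-1}\big)\subset\big(\{G<\varphi_1\},\{G<\varphi_0\}\big)\subset\big(\mathbf R^N,\ \mathbf R^N\setminus W\big),
$$
and their composite is nonzero in homology. This is a contradiction. $\square$

The saddle property involves only linear subspaces and gives no control of function values. The calculus rules remove both limitations. Call $G$ *regular below zero* (for $D$) if
$$
\inf\{\|\xi\|:\ \xi\in DG(z),\ G(z)\le-\eta\}>0\quad\text{for every }\eta>0 .
$$

**PROPOSITION 3.2.** *Let $D$ have the saddle property. Let $G$ be locally Lipschitz on $\mathbf R^N=V\oplus W$ and bounded below on $W$. Suppose $\gamma:V\to\mathbf R^N$ is continuous, $\gamma(v)=v$ outside a compact set, and $\sup G\circ\gamma<0$. Then $G$ is not regular below zero.*

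*Proof.* Suppose it is. After a small perturbation, we may assume that $d(v)=\gamma(v)-v$ is smooth with compact support. Choose $\eta>0$ with $G\circ\gamma\le-3\eta$. Let $\pi$ be the projection onto $V$ along $W$, and choose $\varepsilon>0$ with $\varepsilon\|\pi d(v)\|^2\le\eta$ for all $v$.

We first straighten $\gamma$. On $\mathbf R^N\times V$ put
$$
G_1(z,v)=G(z)+\varepsilon\|v-\pi z\|^2 .
$$
Every element of $DG_1(z,v)$ has the form $(\xi-\pi^Tb,\,b)$ with $\xi\in DG(z)$ and $b\in V$. Since $G\le G_1$, the function $G_1$ is regular below zero.

Choose a smooth, compactly supported $\zeta:\mathbf R^N\to[0,1]$ that equals $1$ on the support of $d$ and satisfies $\|\nabla\zeta\|\max\|d\|\le1/2$. The Jacobian of
$$
\Theta(z,v)=\big(z+\zeta(z)d(v),\,v\big)
$$
has a uniformly bounded inverse. By (S3), $G_2=G_1\circ\Theta$ is regular below zero. The subspaces
$$
V'=\{(v,v):v\in V\},\qquad W'=W\times V
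$$
are complementary. Since $\Theta(v,v)=(\gamma(v),v)$, we have $G_2\le-2\eta$ on $V'$. For $(z,v)\in W'$, the point $z+\zeta(z)d(v)$ lies either in $W$ or in a fixed bounded set. Hence $G_2$ is bounded below on $W'$.

Next we remove the small subgradients at high levels. Let $\lambda$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2\eta]$ and to $1$ on $[-\eta,\infty)$. Define
$$
\Psi(s,t)=t+\lambda(t)s-(1-\lambda(t))\sqrt{1+s^2},\qquad G_3(z,v,s)=\Psi\big(s,G_2(z,v)\big).
$$
Then $\Psi_t=1+\lambda'(t)\big(s+\sqrt{1+s^2}\big)\ge1$. By (S3) and (S4), every element of $DG_3(z,v,s)$ has the form $(\Psi_t\xi,\Psi_s)$ with $\xi\in DG_2(z,v)$. Where $G_2\le-\eta$, the first component is bounded away from zero. Where $G_2\ge-\eta$, the second component is $1$. Thus $0\notin\operatorname{cl}(\operatorname{Im}DG_3)$.

However, $G_3\le0$ on $V'\times\mathbf R$, and $G_3\ge G_2-1$ on $W'\times\{0\}$. This contradicts the saddle property. $\square$

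We shall apply this to functions built from secants. For a globally Lipschitz $h:\mathbf R^n\to\mathbf R$, define
$$
\Delta_h(x,x',p)=h(x)-h(x')-\langle p,x-x'\rangle .
$$
A *slack* for $h$ is a smooth, compactly supported function $\chi(x,p)\ge0$ on $\mathbf R^{2n}$ such that $\Delta_h-\chi$ is regular below zero on $\mathbf R^{3n}$.

**PROPOSITION 3.3.** *Let $D$ be a subdifferential, and let $h$ be globally $\ell$-Lipschitz. The zero function is a slack for $h$. If $A\subset\mathbf R^{2n}$ is compact and misses the graph of $Dh$, then some slack for $h$ is positive on $A$.*

*Proof.* Take a smooth $\chi\ge0$, positive on $A$, whose support is compact and misses the graph of $Dh$. (For the first claim, take $\chi=0$.) There is $\delta\in(0,1)$ such that $\|y-p\|\ge2\delta$ whenever $(x,p)\in\operatorname{supp}\chi$ and $y\in Dh(x)$. Multiply $\chi$ by a small positive constant so that $\|\nabla\chi\|\le\delta$.

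By the calculus rules, every $\xi\in D(\Delta_h-\chi)(x,x',p)$ has the form
$$
\xi=\big(y-p-\nabla_x\chi,\ \ y'+p,\ \ x'-x-\nabla_p\chi\big),\qquad y\in Dh(x),\quad\|y'\|\le\ell .
$$
If $\|\xi\|<\delta$, the first component shows that $(x,p)\notin\operatorname{supp}\chi$. The other two then give $\|p\|\le\ell+1$ and $\|x-x'\|\le\|\xi\|$. Consequently $|\Delta_h-\chi|\le(2\ell+1)\|\xi\|$ at this point. So $\Delta_h-\chi\le-\eta$ forces $\|\xi\|\ge\min\{\delta,\eta/(2\ell+1)\}$. $\square$

Now let $h_1,\dots,h_k$ be globally Lipschitz on $\mathbf R^n$, with slacks $\chi_1,\dots,\chi_k$. Write points of $\mathbf R^{3nk}$ as $z=(z_1,\dots,z_k)$, where $z_j=(x_j,x_j',p_j)$. Put
$$
u_j=x_j-x_j',\qquad u(z)=(u_1,\dots,u_k)\in\mathbf R^{kn},
$$
and define the open sets
$$
O=\Big\{z:\min_j\Delta_{h_j}(z_j)<0\Big\}\ \subset\ P=\Big\{z:\min_j(\Delta_{h_j}-\chi_j)(z_j)<0\Big\}.
\tag{3.1}
$$
The map $u$ does not vanish on $O$. The next proposition is the common source of the sandwich, minimality, and squeeze theorems.

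**PROPOSITION 3.4.** *The map $u:O\to\mathbf R^{kn}\setminus\{0\}$ is a homotopy equivalence. If $D$ has the saddle property, then no continuous map $\gamma$ from a closed $kn$-dimensional ball to $P$ sends the boundary sphere into $O$ in such a way that $u\circ\gamma$ has degree $\pm1$ on that sphere.*

*Proof.* Replacing each $p_j$ by $p_j+su_j$ lowers $\Delta_{h_j}(z_j)$ by $s\|u_j\|^2$. Let $s$ increase from $0$ to
$$\Big(1+\Big|\sum_j\Delta_{h_j}(z_j)\Big|\Big)\Big/\|u\|^2.$$
This deforms $\{u\ne0\}$ into $O$ and keeps $O$ inside itself. Since $u$ is a linear surjection, the first claim follows.

For the second claim, take the complementary subspaces
$$
V=\{z:\ x_j'=0\text{ and }p_j=x_j\text{ for all }j\},\qquad W=\{u=0\},
$$
and identify $V$ with $\mathbf R^{kn}$ through $u$. On $V$ we have $\Delta_{h_j}\le\ell\|u_j\|-\|u_j\|^2$, where $\ell$ is a common Lipschitz constant. Hence each $\Delta_{h_j}$ is bounded above on $V$. Moreover, there is $R>1$ such that $\min_j\Delta_{h_j}\le-1$ at all points of $V$ with $\|u\|\ge R$.

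Suppose $\gamma$ exists. We may take it to be defined on the unit ball of $V$ and, after a reflection, to have degree $1$. By the first claim and Hopf's degree theorem, its boundary values are homotopic in $O$ to the map $v\mapsto Rv$. So $\gamma$ extends to a continuous map $V\to P$ with $\gamma(v)=v$ for $\|u(v)\|\ge R$.

Write $G_j=\Delta_{h_j}-\chi_j$. There are $M,\eta>0$ such that $\max_jG_j\le M$ and $\min_jG_j\le-\eta$ on $\gamma(V)$. Put
$$
\theta(t)=t+1-e^{-\kappa t},\qquad G(z)=\sum_j\theta\big(G_j(z_j)\big).
$$
For large $\kappa>0$ we have $G\circ\gamma\le k(M+1)-e^{\kappa\eta}<0$. On $W$ we have $G_j=-\chi_j$, so $G$ is bounded below there.

Finally, $G$ is regular below zero. Indeed, if $G(z)\le-\eta'<0$, then $G_j(z_j)\le\theta^{-1}(-\eta'/k)<0$ for some $j$. The $j$th component of any element of $DG(z)$ lies in $\theta'(G_j(z_j))\,DG_j(z_j)$, and $\theta'\ge1$. This contradicts Proposition 3.2. $\square$

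In the next proof, and again in section 5, we use the following map. Given a Lipschitz constant $\ell$, let $e(p)$ be $p$ minus its nearest point in $(\ell+1)B$. Then
$$
\langle p,e(p)\rangle\ge(\ell+1)\|e(p)\| .
\tag{3.2}
$$

**THEOREM 3.1.** *A subdifferential has the sandwich property if and only if it has the saddle property. In particular, $\partial_{\mathbf Q}$ has the sandwich property.*

*Proof.* By Proposition 3.1, it remains to deduce the sandwich property from the saddle property. Let $C,f,g,h$ be given. We may assume that $h$ is globally $\ell$-Lipschitz. The function
$$F(p)=f^*(p)+g^*(-p)$$
is finite and continuous. Suppose it is positive on the compact set $Dh(C)$, and choose $\varepsilon>0$ with $F>2\varepsilon$ there.

There are continuous maps $a,b:\mathbf R^n\to C$ such that
$$
f(a(p))-\langle p,a(p)\rangle\le\varepsilon-f^*(p),\qquad g(b(p))+\langle p,b(p)\rangle\le\varepsilon-g^*(-p).
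$$
Indeed, constant maps will do locally, and convexity allows us to patch them with a partition of unity.

Let $Y=(\ell+2)B$. By Proposition 3.3, some slack $\chi$ for $h$ is positive on the compact set $C\times\{p\in Y:F(p)\le2\varepsilon\}$. Hence we can fix an integer $k>(2\ell+2)\operatorname{diam}C$ so large that
$$
\frac{F(p)-2\varepsilon}{k}+\chi(x,p)>0\quad\text{for all }(x,p)\in C\times Y .
\tag{3.3}
$$
Form $O$ and $P$ from $k$ copies of $(h,\chi)$. For $(p_1,\dots,p_k)\in Y^k$ define
$$
c_j=\frac1k\Big(\sum_{i\le j}a(p_i)+\sum_{i>j}b(p_i)\Big)\in C\quad(0\le j\le k),
$$
$$
z_j=\big(c_j,\ c_{j-1}-e(p_j),\ p_j\big)\quad(1\le j\le k).
$$
By (3.2),
$$
\Delta_h(z_j)\le h(c_j)-h(c_{j-1})-\langle p_j,c_j-c_{j-1}\rangle-\|e(p_j)\| .
\tag{3.4}
$$
Summing, and using $h(c_k)-h(c_0)\le f(c_k)+g(c_0)$ and convexity, we get
$$
\sum_j\Delta_h(z_j)\le\frac1k\sum_j\Big(f(a(p_j))+g(b(p_j))-\langle p_j,a(p_j)-b(p_j)\rangle\Big)\le\frac1k\sum_j\big(2\varepsilon-F(p_j)\big).
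$$
By (3.3), $\sum_j(\Delta_h-\chi)(z_j)<0$. Thus $z\in P$.

At a boundary point of $Y^k$, some $j$ has $\|p_j\|=\ell+2$, so that $e(p_j)=p_j/\|p_j\|$. Since $\|c_j-c_{j-1}\|<1/(2\ell+2)$, inequality (3.4) gives $\Delta_h(z_j)<0$. Thus $z\in O$. For the same $j$,
$$
\langle u_j,p_j\rangle=\langle c_j-c_{j-1}+e(p_j),\,p_j\rangle>0 .
$$
So the linear homotopy from $u$ to the identity has no zero on the boundary, and $u$ has degree $1$ there. As $Y^k$ is a topological ball, this contradicts Proposition 3.4. $\square$

**COROLLARY 3.1.** *Let $X,Y\subset\mathbf R^n$ be nonempty compact convex sets, and let $h$ be locally Lipschitz. Then there are $c\in\operatorname{conv}(X\cup Y)$ and $y\in\partial_{\mathbf Q}h(c)$ such that*
$$
\langle y,b-a\rangle\ge\min_Yh-\max_Xh\quad\text{for all }a\in X,\ b\in Y .
$$

*Proof.* Take $f=\max_Xh+I_X$ and $g=-\min_Yh+I_Y$. $\square$

## 4. Minimality theorems

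We now show that no element of $\partial_{\mathbf Q}h$ can be spared. The difficulty is that Proposition 3.4 concerns spheres of degree one, whereas rational homology allows arbitrary cycles and arbitrary nonzero degrees. The nilpotence theorem closes this gap, at the cost of passing to many copies of $h$.

We first recall the results we need. By a *field theory* we mean one of the following homology theories: rational homology, homology modulo a prime $q$, or a Morava K-theory $K(m)$ at a prime $q$, with $1\le m<\infty$. The coefficients $K_*$ of such a theory form a graded field, and $K$-cohomology is the $K_*$-linear dual of $K$-homology [8], [9].

**THEOREM 4.1** (see [8, Theorem 3(iii)]). *Let $Y$ be a spectrum, and suppose $\iota\in\pi_j(Y)$ has zero image in $K_j(Y)$ for every field theory $K$. Then the smash power $\iota^{\wedge k}\in\pi_{kj}(Y^{\wedge k})$ is zero for all large $k$.*

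The theorem is stated in [8] after localization at a prime. Our version follows because $\iota$, being rationally trivial, has finite order. One applies the local statement at the finitely many primes dividing that order.

As usual, the product of pairs $(X_1,X_0)\times(Z_1,Z_0)$ means $\big(X_1\times Z_1,\ (X_0\times Z_1)\cup(X_1\times Z_0)\big)$. Write $\sigma(w,w')=w-w'$.

**THEOREM 4.2** (see [6, section 3]). *For compact polyhedra $A_0\subset A_1\subset\mathbf R^n$, the map*
$$
\sigma:(A_1,A_0)\times(\mathbf R^n\setminus A_0,\ \mathbf R^n\setminus A_1)\to(\mathbf R^n,\ \mathbf R^n\setminus\{0\})
$$
*is a Spanier–Whitehead duality. In particular, for every field theory $K$ it induces a nondegenerate pairing between the $K$-homology groups of the two factors.*

Lastly, for each field theory $K$ there is a $K$-local ring spectrum $E$ such that $\mathbf Z\to\pi_0E$ is injective. Here *$K$-local* means that every map to $E$ from a spectrum with zero $K$-homology is null. In the three cases one can take the Eilenberg–Mac Lane spectrum of $\mathbf Q$, that of the $q$-adic integers, and Morava E-theory, respectively [9].

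**PROPOSITION 4.1.** *Let $K$ be a field theory, and let $Y$ be a spectrum with $K_*(Y)=0$. Then every map from $Y$ to a finite spectrum $A$ is zero in rational homology.*

*Proof.* Suppose not. Rationally, stable homotopy agrees with homology, and for finite spectra stable cohomotopy agrees with cohomology. So there is a composite of stable maps
$$\mathbb S^j\to Y\to A\to\mathbb S^j$$
of degree $d\ne0$. Follow it by the unit $\mathbb S^j\to\Sigma^jE$. The resulting map from $Y$ is null, so $d=0$ in $\pi_0E$, a contradiction. $\square$

Define the open set of secants
$$
S_r(h,x,y)=\big\{(w,w')\in U_r(x)^2:\ h(w)-h(w')<\langle y,w-w'\rangle+r\|w-w'\|\big\}.
$$
It is nonempty and misses the diagonal.

**PROPOSITION 4.2.** *Let $h$ be locally Lipschitz. Suppose that, for some $r>0$ and some field theory $K$, the map $\sigma:S_r(h,x,y)\to\mathbf R^n\setminus\{0\}$ is zero in reduced $K$-homology. Then $y\notin\partial_{\mathbf Q}h(x)$.*

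*Proof.* Subtracting a linear function, assume $y=0$, and write $S_r=S_r(h,x,0)$. Since $U_r(x)^2$ is contractible, the hypothesis says that
$$
\sigma_*:K_*\big(U_r(x)^2,S_r\big)\to K_*\big(\mathbf R^n,\mathbf R^n\setminus\{0\}\big)\quad\text{is zero}.
\tag{4.1}
$$
It suffices to prove that $\mathcal C^*(h,\varphi,\bar x)=0$ whenever $\bar x\in U_r(x)$, $\varphi(\bar x)=h(\bar x)$, and $\|\nabla\varphi(\bar x)\|<r$.

Choose an open ball $U\subset U_r(x)$ about $\bar x$ with $\sup_U\|\nabla\varphi\|<r$. Let $\beta\ge0$ be smooth, with compact support in $U$ and $\beta(\bar x)>0$. Take it so small that $\varphi_0=\varphi$ and $\varphi_1=\varphi+\beta$ are both $r$-Lipschitz on $U$. For $\eta\ge0$ define pairs of open sets $X^\eta=(X_1^\eta,X_0^\eta)$ and $Y^\eta=(Y_1^\eta,Y_0^\eta)$ by
$$
X_i^\eta=\{h<\varphi_i-\eta\},\qquad Y_i^\eta=X_i^\eta\cap U .
$$
By excision, $Y^\eta\to X^\eta$ is an isomorphism in every field theory. Since homology has compact supports, we obtain the following fact.

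$(*)$ *In any field theory, every homology class of $X^\eta$ comes from $Y^{\eta'}$ for some $\eta'>\eta$.*

Given $0\le\eta<\eta'$, use a fine cubical grid to choose compact polyhedra $A_0$ and $A'$ with
$$
\operatorname{cl}U\cap\{h\le\varphi_0-\eta'\}\subset A_0\subset X_0^\eta,\qquad
\operatorname{supp}\beta\cap\{h\le\varphi_1-\eta'\}\subset A'\subset Y_1^\eta .
$$
Put $A_1=A_0\cup A'$ and $A=(A_1,A_0)$. Then
$$
U\cap\{h\le\varphi_i-\eta'\}\subset A_i\subset X_i^\eta\qquad(i=0,1),
$$
so we have inclusions of pairs $Y^{\eta'}\to A\to X^\eta$.

*Step 1: $K_*(X^\eta)=0$ for every $\eta\ge0$.* Let $Z=(U\setminus A_0,\ U\setminus A_1)$. Since $A_1\setminus A_0\subset U$, excision identifies $K_*(Z)$ with $K_*(\mathbf R^n\setminus A_0,\mathbf R^n\setminus A_1)$. If $w\in Y_i^{\eta'}$ and $w'\in U\setminus A_i$, then
$$
h(w)-h(w')<\varphi_i(w)-\varphi_i(w')\le r\|w-w'\| .
$$
Thus the product pair $Y^{\eta'}\times Z$ is contained in $(U_r(x)^2,S_r)$. By (4.1), the image of $K_*(Y^{\eta'})$ in $K_*(A)$ pairs to zero with all of $K_*(Z)$. By Theorem 4.2, that image is zero. Now apply $(*)$.

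*Step 2: $H_*(X^0)=0$.* Take $\eta=0$ and any $\eta'>0$. By Step 1, $K_*(Y^{\eta'})=0$. Apply Proposition 4.1 to the suspension spectra of the mapping cones of the pairs $Y^{\eta'}$ and $A$. It shows that $H_*(Y^{\eta'})\to H_*(A)$ is zero. Apply $(*)$ again.

*Step 3.* The set $N=\{\beta>0\}\cap X_1^0$ is an open neighborhood of $\bar x$, and $X_1^0=N\cup\{h<\varphi\}$. By Step 2 and excision,
$$H^*\big(N,\,N\cap\{h<\varphi\}\big)=0.$$
The support of $\beta$ can be taken arbitrarily small, so these sets $N$ form a neighborhood basis at $\bar x$. Hence $\mathcal C^*(h,\varphi,\bar x)=0$. $\square$

Here is the main result.

**THEOREM 4.3.** *For a subdifferential $D$ in the sense of Definition 2.1, the following are equivalent.*

1. *$D$ has the sandwich property.*
2. *$D$ has the saddle property.*
3. *$\partial_{\mathbf Q}h(x)\subset Dh(x)$ for all $n$, all locally Lipschitz $h:\mathbf R^n\to\mathbf R$, and all $x$.*

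*Thus $\partial_{\mathbf Q}$ is the smallest subdifferential with the sandwich property.*

*Proof.* By Theorem 3.1, statements 1 and 2 are equivalent, and both follow from 3. Assume 2, and let $y\notin Dh(x)$. We may assume that $h$ is globally $\ell$-Lipschitz. By Proposition 3.3, there is a slack $\chi$ with $\chi(x,y)>0$. Put
$$
O_1=\{\Delta_h<0\}\ \subset\ P_1=\{\Delta_h-\chi<0\}\ \subset\ \mathbf R^{3n}.
$$
The linear map $s(v)=(v,0,(\ell+1)v)$ sends $\mathbb S^{n-1}$ into $O_1$, and $u\circ s$ is the identity. By the first part of Proposition 3.4, $s:\mathbb S^{n-1}\to O_1$ is a homotopy equivalence. Let $\iota$ be the stable homotopy class of $s:\mathbb S^{n-1}\to P_1$.

*We claim that no smash power of $\iota$ is zero.* Suppose $\iota^{\wedge k}=0$. Up to homotopy, a $k$-fold join is the $(k-1)$-fold suspension of the $k$-fold smash product, and joining with $\mathbb S^{n-1}$ suspends $n$ more times. So for large $m$ the map of joins
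$$
s^{*k}*\mathrm{id}^{*m}:\ (\mathbb S^{n-1})^{*(k+m)}\longrightarrow P_1^{*k}*(\mathbb S^{n-1})^{*m}
\tag{4.2}
$$
is null-homotopic.

Form the sets $O$ and $P$ of (3.1) from $k$ copies of $(h,\chi)$ followed by $m$ copies of $(0,0)$. A point of the right side of (4.2) is a formal convex combination $\sum_jt_jw_j$. Send it to the point $z$ given by
$$
z_j=\frac{t_j}{\max_it_i}\,w_j\quad(j\le k),\qquad z_j=\frac{t_j}{\max_it_i}\,s(w_j)\quad(j>k).
$$
This is a continuous map into $P$, as one sees from an index at which $t_j$ is largest.

The formula $\sum_jt_jv_j\mapsto(t_jv_j/\max_it_i)_j$ identifies the left side of (4.2) with the boundary of a product of $k+m$ unit balls of $\mathbf R^n$. Under this identification, the composite map into $P$ is $s\times\dots\times s$. It takes values in $O$, and its composition with $u$ is the identity. Being null-homotopic in $P$, it extends to a map from the product of balls into $P$. This contradicts Proposition 3.4 and proves the claim.

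By Theorem 4.1, $\iota$ has nonzero image in $\tilde K_*(P_1)$ for some field theory $K$. Since $\tilde K_*(O_1)$ is one-dimensional over the graded field $K_*$, it follows that
$$
\tilde K_*(O_1)\to\tilde K_*(P_1)\quad\text{is injective}.
\tag{4.3}
$$

Now $(x,x,y)$ belongs to the open set $P_1$. So for small $r$, the convex set $T=U_r(x)^2\times(y+rB)$ lies in $P_1$. The map
$$
J(w,w')=\Big(w,\ w',\ y+r\frac{w-w'}{\|w-w'\|}\Big)
$$
sends $S_r(h,x,y)$ into $O_1\cap T$, and is therefore null-homotopic in $P_1$. By (4.3), it induces the zero map into $\tilde K_*(O_1)$. Hence $\sigma=u\circ J$ is zero in reduced $K$-homology. Proposition 4.2 gives $y\notin\partial_{\mathbf Q}h(x)$. $\square$

The same construction gives the secant formula. It can be viewed as an elementary counterpart of the identity $SS(\mathcal F)=\operatorname{supp}\mu hom(\mathcal F,\mathcal F)$ of [13].

**THEOREM 4.4.** *Let $h:\mathbf R^n\to\mathbf R$ be locally Lipschitz. Then $y\in\partial_{\mathbf Q}h(x)$ if and only if the map*
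$$
\sigma_*:\tilde H_{n-1}\big(S_r(h,x,y)\big)\to\tilde H_{n-1}\big(\mathbf R^n\setminus\{0\}\big)=\mathbf Q
$$
*is nonzero for every $r>0$.*

*Proof.* If the map is zero for some $r$, then $y\notin\partial_{\mathbf Q}h(x)$ by Proposition 4.2.

Conversely, let $y\notin\partial_{\mathbf Q}h(x)$, and use the notation of the last proof with $D=\partial_{\mathbf Q}$. By the final paragraph of that proof, it suffices to establish (4.3) for rational homology.

Put $G=\Delta_h-\chi$, and take $M>\max\chi$. For $t>\ell+M$, the sphere $\{(v,0,tv):\|v\|=1\}$ lies in $\{G<-M\}\subset O_1$ and generates $\tilde H_{n-1}(O_1)$. Suppose it bounds in $P_1$. Then it bounds in a compact subset of $\{G<-\eta\}$ for some $\eta\in(0,M)$. Choose a smooth, compactly supported $\beta:\mathbf R^{3n}\to[0,1]$ equal to $1$ on $B$, and put
$$
\varphi_0=-M,\qquad\varphi_1(z)=-M+(M-\eta)\beta(z/R).
$$
For large $R$, the sphere bounds in $\{G<\varphi_1\}$. Since $\varphi_1\le-\eta$ and $G$ is regular below zero, Proposition 2.2 also applies for large $R$. So the sphere bounds in $\{G<-M\}\subset O_1$, a contradiction. $\square$

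## 5. Squeeze theorems

A different choice of secants in Proposition 3.4 yields the squeeze theorem.

**THEOREM 5.1.** *Let $D$ be a subdifferential with the sandwich property, for example $\partial_{\mathbf Q}$. Let $\mathcal H$ be a nonempty family of locally Lipschitz functions on $\mathbf R^n$ that is totally ordered by pointwise comparison. If all its members take the same value at $x$, then*
$$
\bigcap_{h\in\mathcal H}Dh(x)\ne\emptyset .
$$

*Proof.* The sets $Dh(x)$ are compact, so it suffices to treat a finite chain $h_1\ge\dots\ge h_k$. Translate so that $x=0$. Composing with the projection onto $B$ preserves the order, so we may assume that all the functions are globally $\ell$-Lipschitz.

Suppose the intersection is empty. Then the open complements of the sets $Dh_j(0)$ cover $(\ell+1)B$. Hence this ball is a union of compact sets $A_1,\dots,A_k$ with $A_j\cap Dh_j(0)=\emptyset$. Choose slacks $\chi_j$ for $h_j$ that are positive on $\{0\}\times A_j$, and form $O$ and $P$ as in (3.1).

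For $(c_1,\dots,c_{k-1},p)$ in the topological ball $B\times\dots\times B\times(\ell+2)B$, put
$$
c_0=0,\qquad c_k=-e(p),\qquad u_j=c_{j-1}-c_j,\qquad z_j=(c_{j-1},\,c_j,\,p+u_j).
$$
Since $\sum_ju_j=e(p)$ and $h_1(0)=h_k(0)$, inequality (3.2) gives
$$
\begin{aligned}
\sum_{j=1}^k\Delta_{h_j}(z_j)&=h_1(0)-h_k(-e(p))+\sum_{j=1}^{k-1}(h_{j+1}-h_j)(c_j)-\langle p,e(p)\rangle-\|u\|^2\\
&\le-\|u\|^2 .
\end{aligned}
$$
Thus $z\in O$ unless $u=0$.

If $u=0$, then all the $c_j$ vanish and $p\in(\ell+1)B$. This happens only at interior points of the parameter set. At such a point, $p\in A_j$ for some $j$, and
$$(\Delta_{h_j}-\chi_j)(z_j)=-\chi_j(0,p)<0.$$
So $z\in P$ everywhere, and $z\in O$ on the boundary.

Finally, $u$ is an invertible linear function of $(c_1,\dots,c_{k-1},e(p))$. The linear homotopy from this last map to the identity has no zero on the boundary. Hence $u$ has degree $\pm1$, contradicting Proposition 3.4. $\square$

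## 6. Final remarks

The proofs of Theorems 3.5, 3.6, 3.8, and 4.1 in [14] use the Clarke subdifferential only through the sandwich property and (S1). By Theorem 3.1 above, those results hold with $\partial_{\mathbf Q}h$ in place of $\partial h$.

A familiar way to sharpen a theorem about $\partial h$ is to prove it for smooth approximations of $h$ and take limits of gradients, as with Warga's derivate containers [20]. The following example shows that $\partial_{\mathbf Q}$ can discard a vector that every such procedure must keep.

**EXAMPLE 6.1.** Embed the real projective plane in $\mathbb S^4$. Choose a smooth $\psi:\mathbb S^4\to\mathbf R$, having $0$ as a regular value, such that $N=\{\psi<0\}$ is a tubular neighborhood of it. Define a Lipschitz function on $\mathbf R^5$ by
$$
h(t\omega)=t\psi(\omega)\qquad(t\ge0,\ \omega\in\mathbb S^4).
$$

Away from the origin, $h$ is smooth and $\nabla h$ is bounded away from zero. Suppose $\varphi$ is smooth, $\varphi(0)=0$, and $\nabla\varphi(0)$ is small. For small $t>0$, the function $\omega\mapsto(h-\varphi)(t\omega)/t$ is then $C^1$-close to $\psi$. So $\{h<\varphi\}$ meets each small ball about $0$ in a set diffeomorphic to $N\times(0,1)$. This set has the rational cohomology of a point, so $\mathcal C^*(h,\varphi,0)=0$. Therefore
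$$
0\notin\operatorname{cl}(\operatorname{Im}\partial_{\mathbf Q}h).
$$

On the other hand, let $\rho>0$, and let smooth functions $h_i$ converge uniformly to $h$ on $3\rho B$. We claim that
$$\min_{3\rho B}\|\nabla h_i\|\to0.$$
Otherwise $\|\nabla h_i\|\ge\delta>0$ on this ball, along a subsequence. Take a loop in $\rho N$ that is not contractible in $\{h<0\}$. Its cone to the origin is a disc in $\{h\le0\}\cap\rho B$. Move the disc for time $\rho$ along the vector field $-\nabla h_i/\|\nabla h_i\|$. This lowers $h_i$ by at least $\delta\rho$. For large $i$, the loop stays in $\{h<0\}$ throughout, and the whole disc ends in $\{h<0\}$. This contracts the loop, a contradiction.

We close with three questions that our arguments do not settle.

*Question 1.* If a subdifferential satisfies the conclusion of Theorem 5.1 in all dimensions, must it contain $\partial_{\mathbf Q}$?

*Question 2.* To prove $\partial_{\mathbf Q}h\subset Dh$ on $\mathbf R^n$, we used the sandwich property in higher dimensions. Does it suffice to assume it up to a dimension depending only on $n$?

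*Question 3.* Does Theorem 4.3 remain true if (S4) is required only for $\Psi(x,t)=at+\varphi(x)$, where $a$ is a positive constant?
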